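\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Recovering the Orientation of a Large Hawkes Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hawkes cluster with $n$ events is reflected or left unchanged according to a fair sign, and its root and genealogy are hidden. We determine how well the sign can be recovered from the event times. For smooth delay densities with hazard rate bounded above and below, the smallest error probability is $n^{-\gamma+o(1)}$, where $\gamma=(\sqrt{1+I}-1)/2$ and $I$ is a squared norm of the normalized imaginary bispectrum at criticality. The error therefore decays at most polynomially, and a third-order quantity fixes the best exponent among all decision rules. For exponential delays, $I=1/18$ and $\gamma=0.0137\ldots$.
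\end{abstract}

\section{Introduction}

A branching cluster has a direction by construction: it starts at a root, and every other event follows its parent. An observer who sees only the spacings between events has to infer that direction. The root is one of the two extreme points, and the observer must decide which.

Kresin, Tang, Baeumer and Wang \cite{KTBW} erase the orientation of a Poisson cluster process by replacing each cluster $C$ with $SC$, where $S=\pm1$ is an independent sign. They show that the Bartlett spectrum does not notice this operation, whereas the imaginary bispectrum of the stationary process is proportional to the mean sign. We ask about the individual signs. \emph{Given one complete cluster $SC$ with $n$ events, up to translation, how accurately can $S$ be recovered?}

Every event enters the likelihood, so one might expect the error to be exponentially small in $n$, or at least in the duration of the cluster, which is of order $\sqrt n$. It is much larger than that.

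We prove three things for a class of light-tailed delay densities. First, the minimal error is
\[
n^{-\gamma+o(1)},\qquad \gamma=\tfrac12\big(\sqrt{1+I}-1\big),
\]
where $I$ is an explicit integral of the squared imaginary bispectrum. The minimum is over all decision rules, and neither the branching ratio nor the time scale affects it. Second, the same number $I$ determines the exponent when the two kinds of error are weighted by different powers of $n$. Third, $I$ is positive for every nonincreasing density in the class, and equals $1/18$ for exponential delays. In that case the orientation can be recovered consistently, but halving $n^{-\gamma}$ requires multiplying the cluster size by about $10^{22}$.

The mechanism can be described informally. Where the intensity is $x$, the cluster is nearly Gaussian, and the linear and quadratic terms of the forward and backward log-likelihoods cancel. The cubic term that remains has variance $I/x$ per mean delay. During the rise and the fall of the cluster, $x$ is of the order of the distance to the nearer end. Each doubling of the intensity thus supplies a bounded amount of evidence, and the total is of order $\log n$. The square root in $\gamma$ appears because errors come mostly from clusters that rise and fall unusually fast.

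\subsection{Relation to the literature}

The closest work is \cite{KTBW}, from which we take the whole-cluster sign and the form of the branching bispectrum. That paper proves non-vanishing of the imaginary bispectrum and computes means of odd contrasts, but gives no error probabilities. Bispectral tests of reversibility for time series go back to Hinich and Rothman \cite{HR}. Cordi, Challet and Muni Toke \cite{CCM} found by simulation that the forward and backward log-likelihoods of a stationary Hawkes record are typically very close. We know of no earlier rate for the single-cluster problem.

Scaling limits do not settle the question. The limiting height profile of a large critical Galton--Watson tree is a time-changed Brownian excursion, and its law is invariant under reversal \cite{Aldous,DG}. Exact reversal identities for related trees and forests are proved in \cite{AD,DL}. The evidence measured here is lost in such limits.

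Several of our tools come from elsewhere. The cluster representation is that of Hawkes and Oakes \cite{HO}, and Daw \cite{Daw} analysed clusters of given size through their compensator. Our averaging lemma uses the corrector method \cite{PSV}. The change of measure imitates the one between Bessel processes of different index; see Yor and Zani \cite{YZ} for large deviations of the Bessel clock. We identify one drift constant through the fluctuation symmetry of a time-reversal likelihood ratio, in the form familiar from Lebowitz and Spohn \cite{LS}. The main new ingredient is an adapted expansion of the likelihood ratio, obtained by replacing the unobserved part of the cluster with its conditional mean.

\section{The error exponent for a single cluster}

This section defines the decision problem and states the result. Let $h$ be a probability density vanishing on $(-\infty,0]$, with mean $\mu$. Write
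\[
\overline H(t):=\int_t^\infty h(v)\,dv,\qquad \check h(t):=h(-t),\qquad \widehat h(\omega):=\int e^{-\ii\omega t}h(t)\,dt .
\]
We assume throughout that $h\in C^2(0,\infty)$ and that, for some $c_0$,
\begin{equation}\label{eq:H}
\overline H/c_0\le h,\qquad h+|h'|+|h''|\le c_0\overline H\qquad\text{on }(0,\infty).
\end{equation}
Then $e^{-c_0t}\le\overline H(t)\le e^{-t/c_0}$. Examples include finite mixtures of exponentials and densities proportional to $(1+t)^{-p}e^{-\beta t}$ with $\beta>0$. Monotonicity is not required.

The cluster $C$ has a root at $0$, and each event has a Poisson process of children with intensity $mh$, where $0<m\le1$. We regard $C$ as a counting measure with atoms $0=t_1<\dots<t_{|C|}$.

\begin{lem}[Law given the size]\label{lem:density}
Given $|C|=n$, the gaps between consecutive events have density
\[
p_n=\frac{n!}{n^{n-1}}\prod_{i=2}^n\sum_{j<i}h(t_i-t_j).
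\]
This law, denoted by $\PP_n$, does not depend on $m$.
\end{lem}

\begin{proof}
The conditional intensity of $C$ is $m\,h*C$, and its integral is $m|C|$. The likelihood of a complete cluster of size $n$ is therefore $m^{n-1}e^{-mn}$ times the displayed product. Divide by the Borel probability $\PP(|C|=n)=e^{-mn}(mn)^{n-1}/n!$ \cite{Dwass}.
\end{proof}

Let $\check p_n$ be the density obtained by reversing the order of the gaps. The log-likelihood ratio, and the minimal error probability for a fair sign, are
\[
\ell:=\log\frac{p_n}{\check p_n},\qquad \mathsf R_n:=\frac12\int\min(p_n,\check p_n).
\]
A fixed nondegenerate bias in the sign changes the minimal error by at most a constant factor.

Put $\omega_3:=-\omega_1-\omega_2$ and $\widehat h_j:=\widehat h(\omega_j)$, and define
\begin{equation}\label{eq:I}
Q:=\widehat h_1\widehat h_2+\widehat h_1\widehat h_3+\widehat h_2\widehat h_3-2\widehat h_1\widehat h_2\widehat h_3,
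\qquad
I:=\frac{\mu^2}{6\pi^2}\iint_{\R^2}\frac{(\Imm Q)^2}{\prod_{j=1}^3|1-\widehat h_j|^2}\,d\omega_1d\omega_2 .
\end{equation}
Let $\bar\lambda$, $\Gamma$ and $B$ be the intensity, Bartlett spectrum and bispectrum of the stationary Hawkes process. By \cite[Section~2.2]{KTBW}, the integrand in \eqref{eq:I} is the a.e.\ limit of $\bar\lambda(\Imm B)^2/\prod_j\Gamma(\omega_j)$ as $m\uparrow1$. Both $I$ and $\mathsf R_n$ are invariant under a change of time unit, so from now on $\mu=1$.

\begin{thm}[Exact orientation exponent]\label{thm:main}
Under \eqref{eq:H}, $I$ is finite and
\[
\lim_{n\to\infty}\frac{-\log\mathsf R_n}{\log n}=\frac{\sqrt{1+I}-1}{2}.
\]
Moreover, if $|u|<I$, then
\[
\int\min(p_n,n^u\check p_n)=n^{-J(u)+o(1)},\qquad
J(u):=\frac12\sqrt{(1+I)\Big(1+\frac{u^2}{I}\Big)}-\frac{1+u}{2}.
\]
\end{thm}

The last integral is the smallest possible value of the error probability for a forward cluster plus $n^u$ times the error probability for a reflected one.

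\begin{cor}[Monotone and exponential delays]\label{cor:exp}
If $h$ satisfies \eqref{eq:H} and is nonincreasing on $(0,\infty)$, then $I>0$. If $h$ is exponential, then $I=1/18$ and
\[
\mathsf R_n=n^{-(\sqrt{19/18}-1)/2+o(1)}.
\]
\end{cor}

\begin{proof}
The first claim is the small-frequency calculation of \cite{KTBW} at $m=1$. If $\mu_2$ is the second moment of $h$, Taylor expansion gives $\Imm Q(\omega,\omega)=-(3\mu_2-4)\omega^3+o(\omega^3)$. A nonincreasing density is a scale mixture of uniform densities, and $3\mu_2-4$ is the variance of the scale. This is positive because $h$ has unbounded support.

For $h(t)=e^{-t}$ we have $Q=\prod_j(1+\ii\omega_j)^{-1}$, and the integrand in \eqref{eq:I} is $\prod_j(1+\omega_j^2)^{-1}$. Its integral is $4\pi^2\int(e^{-|t|}/2)^3dt=\pi^2/3$.
\end{proof}

The proof of the theorem also uses regularized versions of $\ell$. For $y\in\{0\}\cup[1,\infty)$ and a positive measure $\nu$, put
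\[
\cL_y(\nu):=\int\log\frac{y+h*\nu}{y+\check h*\nu}\;d(\nu+y\Leb),\qquad \ell_y:=\cL_y(C),
\]
where a vanishing numerator or denominator is replaced by $1$. Then $\ell_0=\ell$. Each $\ell_y$ is translation invariant and changes sign under reflection.

\section{A third-order expansion of the likelihood ratio}

In this section we write $\ell_y$ as a martingale plus a multiple of a Bessel-type clock. By Lemma~\ref{lem:density} we may take $m=1$. We write $\PP$ for the law of the unconditioned critical cluster, so that $\PP(|C|=n)\asymp n^{-3/2}$.

\subsection{Intrinsic time and the predicted cluster}

Set
\[
a:=h*C,\qquad \Lambda_t:=\int_0^ta_v\,dv,\qquad M:=C-a\,dt,\qquad x_t:=M((-\infty,t])=\sum_{t_i\le t}\overline H(t-t_i).
\]
The measure $M$ includes the root and is a martingale measure on $(0,\infty)$. Integrands against $dM$ and $dC$ are always evaluated at left limits. By \eqref{eq:H}, $a_t\asymp x_{t-}$.

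We construct $C$ by time change from a unit Poisson process $\Pi$, so that
\[
x_t=X(\Lambda_t),\qquad X(\sigma):=1+\Pi(\sigma)-\sigma .
\]
We call $\sigma$ intrinsic time. The size $|C|=\Lambda_\infty$ is the first zero of $X$.

Write the renewal measure as $r:=\sum_{k\ge0}h^{*k}=\delta_0+(1+\rho(v))\1_{\{v>0\}}dv$. We use the exponential renewal theorem \cite[Section~VII.2]{Asmussen}: for a spread-out delay law with mean one and an exponential moment, and a bounded exponentially decaying function $\psi$ on $[0,\infty)$, the convolution $r*\psi(v)$ converges to $\int\psi$ exponentially fast. Taking $\psi=h$, and differentiating the renewal equation to get $\rho'=h'+h+h(0+)\rho+h'*\rho$, we obtain
\begin{equation}\label{eq:renewal}
|\rho(v)|+|\rho'(v)|=O(e^{-cv}).
\end{equation}
Here and below, $\rho'$ and $h'$ are ordinary derivatives on $(0,\infty)$, extended by zero.

Since $C=r*M$, the conditional mean of $C$ given its history up to time $t$ is
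\[
C^t:=r*(M|_{(-\infty,t]}).
\]
We call this the \emph{predicted cluster}. It agrees with $C$ up to $t$. After $t$ it has density $h*C^t$, which converges exponentially to $x_t$. This density is comparable to $x_t$ on all of $(t,\infty)$, by \eqref{eq:H} and the identity $(\overline H\1_{[0,\infty)})*r=\1_{[0,\infty)}$. We shall expand the adapted process
\[
\Psi_t:=\cL_y(C^t).
\]

\subsection{Regular paths and averaging}

Fix $y\in\{0\}\cup[1,\infty)$ and $K\ge1$, and put
\[
z:=x+y,\qquad \varepsilon:=1/300,\qquad \Omega:=z^{1/100}(1+x)^{1/2}.
\]
The path is \emph{$(y,K)$-regular} on $[0,t]$ if, for $0\le\sigma'\le\sigma\le\Lambda_t$,
\begin{enumerate}
\item[(R1)] $X(\sigma)+y\ge1/K$;
\item[(R2)] $|X(\sigma)-X(\sigma')|\le K(X(\sigma)+y)^\varepsilon(1+\sigma-\sigma')^{1/2+\varepsilon}$;
\item[(R3)] $\int_0^tz^{-9/4}d\Lambda\le K$.
\end{enumerate}
All estimates in this section hold up to the stopping time at which regularity first fails. They persist at that time because $x$ decreases continuously and has jumps of size one. Implied constants may depend on $h$ and $K$, but not on $y$. Note that $1\lesssim\Omega\lesssim z^{0.51}$. The letter $c$, with or without a subscript, denotes constants determined by $h$ and by any fixed polynomial under discussion.

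A process is \emph{negligible} if it has the form
\[
O(1)+\int_0^t\psi\,dM,\qquad \psi\text{ predictable},\quad \psi=O(z^{-4/3}).
\]
We write $\equiv$ between two differentials whose integrals differ by a negligible process. By (R3) and $dC=d\Lambda+dM$, both $O(z^{-9/4})\,d\Lambda$ and $O(z^{-9/4})\,dC$ are $\equiv0$.

\begin{lem}[Bounds on regular paths]\label{lem:basic}
For all $v\ge0$,
\begin{equation}\label{eq:modulus}
|x_t-x_{t-v}|\lesssim\Omega_t(1+v)^2,\qquad C([t-v,t])\lesssim\min(z_t,\Omega_t^2)(1+v)^3 .
\end{equation}
If $y=0$, event-free subintervals of $[0,t]$ have length $O(1)$. If $E$ is negligible, then $\PP(\sup|E|>b)=O_j(e^{-jb})$ for every $j>0$.
\end{lem}

An \emph{increment polynomial of degree $k$} is a process
\[
P_t=\int_{[0,\infty)^k}\prod_{j=1}^k(x_t-x_{t-v_j})\,\pi(dv),
\]
where $\pi$ is a fixed signed measure and $|\pi|$ has finite moments of all orders. By \eqref{eq:modulus}, $P=O(\Omega^k)$. We write $\langle P\rangle$ for its mean when $x$ is replaced by a two-sided standard Brownian motion. An example of degree one is
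\begin{equation}\label{eq:a-x}
a_t-x_t=-\int_0^\infty\rho'(v)(x_t-x_{t-v})\,dv\qquad\text{for a.e. }t .
\end{equation}

A smooth weight $w(x,\Lambda)$ has \emph{order $j$} if $\partial_x^i\partial_\Lambda^{i'}w=O(z^{j-i-2i'+1/100})$ for $i\le3$ and $i'\le1$. This bound is required on $[x_t,x_t+1]\times\{\Lambda_t\}$ during the time interval considered.

\begin{lem}[Averaging]\label{lem:avg}
Let $P$ be an increment polynomial of degree $k$.
\begin{enumerate}
\item[(i)] If $k\in\{2,4\}$ and $w$ has order $-2-k/2$, then $wP\,d\Lambda\equiv w\,x^{k/2}\langle P\rangle\,d\Lambda$.
\item[(ii)] If $k=1$, then $z^{-2}P\,d\Lambda\equiv c_1xz^{-2}dM+(c_2z^{-2}+c_3xz^{-3})\,d\Lambda$.
\end{enumerate}
\end{lem}

\subsection{The expansion}

Define two clocks by
\[
dA:=z^{-2}d\Lambda,\qquad dD:=yz^{-3}d\Lambda .
\]
The second vanishes when $y=0$ and measures the effect of regularization. We add a superscript $y$ when several values of $y$ are in use.

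\begin{prop}[Expansion of the likelihood ratio]\label{prop:expansion}
There are an increment polynomial $P$ of degree two and a constant $\chi$, both depending only on $h$, with the following properties. Put
\[
\zeta:=z^{-2}(P-\langle P\rangle x)=O(z^{-0.98}),\qquad dZ:=\zeta\,dM .
\]
\begin{enumerate}
\item[(i)] We have $\langle P^2\rangle-\langle P\rangle^2=I$. In particular, $I<\infty$.
\item[(ii)] We have $\zeta^2d\Lambda\equiv I\,dA+O(1)\,dD$, and $w\zeta\,d\Lambda\equiv0$ for every weight $w$ of order $-1$.
\item[(iii)] There is a negligible process $E$ such that
\[
\ell_y=Z_t+\chi A_t+E_t+O(1+D_t).
\]
This holds at $t=\infty$ if $y\ge1$ and the path is regular on $[0,\infty)$. It holds at the last event time $t$ if $y=0$, the path is regular on $[0,t]$, and $x_t\le K$.
\end{enumerate}
\end{prop}

We do not compute $\chi$ from the expansion. Reflection symmetry will force $\chi=I/2$.

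\section{Large deviations on the logarithmic scale}

We now obtain matching upper and lower bounds in terms of $I$ and $\chi$, and deduce the theorem from them. Call $s\in\R$ \emph{admissible} if $\frac14+2\chi s-Is^2>0$, and put
\[
\gamma(s):=\sqrt{\tfrac14+2\chi s-Is^2}-\tfrac12,\qquad\text{so that}\qquad \gamma'(s)=\frac{\chi-Is}{\gamma(s)+1/2}.
\]
Implied constants may now also depend on $s$. For a horizon $n'$, set $\kappa:=n'-\Lambda$ and
\[
F:=(\gamma(s)+1)\log z-\big(\gamma(s)+\tfrac32\big)\log\kappa-\frac{z^2}{2\kappa},\qquad
\vartheta:=\frac{\gamma(s)+1}{z}-\frac z\kappa-s\zeta .
\]

\begin{lem}[Change of measure]\label{lem:tilt}
Consider a stochastic interval on which the path is regular, $z$ exceeds a large constant, and $z^{2-\varepsilon}\le\kappa$. There $\vartheta=O(z^{-0.98})$ and $|\vartheta|\le1/2$. The stochastic exponential $\cE$ of $\int\vartheta\,dM$ over this interval satisfies
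\[
d\log\cE\equiv dF-s(dZ+\chi\,dA)+O(1)\,dD .
\]
\end{lem}

Write $L:=\log n$. For $0<\delta<1/10$, let $\cY$ be the set of powers of two in $[n^{\delta/4},n^{\delta/2}]$, and define
\[
T:=\operatorname{median}\{\ell_y:y\in\cY\},
\]
averaging the two middle values if necessary. Like $\ell$, the statistic $T$ changes sign under reflection.

\begin{prop}[Upper bound]\label{prop:upper}
For admissible $s$, real $u$, fixed $\delta$ and all large $n$,
\[
\PP_n(sT\le suL)\le n^{su-\gamma(s)+O(\delta)} .
\]
\end{prop}

\begin{prop}[Lower bound]\label{prop:lower}
Let $s$ be admissible, $u=\gamma'(s)$ and $\eta>0$. For every sufficiently small $\delta$ and all large $n$, the event
\[
\cG_u:=\{|\ell-uL|\le\eta L,\ |T-uL|\le\eta L\}
\]
satisfies $\PP_n(\cG_u)\ge n^{su-\gamma(s)-\eta}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ and $s'$ be admissible and let $u=\gamma'(s)$. Reflection maps $\cG_u$ onto $\cG_{-u}$, so
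\[
\PP_n(\cG_{-u})=\E_n[e^{-\ell};\cG_u]\ge n^{(s-1)u-\gamma(s)-2\eta}.
\]
Proposition~\ref{prop:upper}, applied with $s'$, bounds the same probability by $n^{-s'u+|s'|\eta-\gamma(s')+O(\delta)}$. Letting $n\to\infty$, then $\delta\downarrow0$, then $\eta\downarrow0$, we obtain
\begin{equation}\label{eq:symmetry}
(s+s'-1)\gamma'(s)\le\gamma(s)-\gamma(s').
\end{equation}
If $I>0$, take $s'=2\chi/I-s$. The right side vanishes and $\gamma'$ takes both signs, so $\chi=I/2$. If $I=0$, take $s=0$ and $s'=j\chi$ with $j>0$. Then \eqref{eq:symmetry} gives $2\chi(j\chi-1)\le0$ for all $j$, so $\chi=0$. In both cases
\[
\gamma(s)=\sqrt{\tfrac14+Is(1-s)}-\tfrac12 .
\]

Now let $0<s<1$ and $u=\gamma'(s)$. By Proposition~\ref{prop:lower},
\[
\int\min(p_n,n^u\check p_n)=\E_n\min(1,n^ue^{-\ell})\ge n^{su-\gamma(s)-2\eta}.
\]
Since $\gamma(1-s)=\gamma(s)$, Proposition~\ref{prop:upper} at $s$ and at $1-s$ gives
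\[
\int\min(p_n,n^u\check p_n)\le\PP_n(T\le uL)+n^u\,\PP_n(T\le-uL)\le2n^{su-\gamma(s)+O(\delta)}.
\]
The exponent is therefore $\gamma(s)-s\gamma'(s)$. At $s=1/2$ we have $u=0$, and the exponent is $(\sqrt{1+I}-1)/2$. If $I>0$, then $\gamma'$ maps $(0,1)$ onto $(-I,I)$, and eliminating $s$ gives $J(u)$.
\end{proof}

\section{Discussion}

The imaginary bispectrum enters \cite{KTBW} as a sufficient certificate of orientation. For a large cluster it has a sharper role. The likelihood ratio involves the events at all orders, yet the exponent of the best possible decision depends on the kernel only through the third-order integral \eqref{eq:I}.

The exponent can be very small, so a single long cascade may say little about its own direction. This is so even though the kernel is known, no event is missing, and no other cluster interferes. The lower bound applies equally to an observer who lacks any of these advantages.

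The theorem identifies an exponent and does not control the factor $n^{o(1)}$, so it should not be read as a numerical approximation at moderate $n$. Assumption \eqref{eq:H} excludes power-law tails, compactly supported kernels and kernels that vanish at the origin. We make no claim in those cases.

\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\Delta:=\sup\{|x_t-x_{t-v'}|:0\le v'\le\min(v,t)\}$. Since $a\lesssim x$, this time interval has intrinsic length $O(v(x_t+\Delta))$. By (R2),
\[
\Delta\lesssim z^\varepsilon\{(1+v)(1+x+\Delta)\}^{1/2+\varepsilon}.
\]
If $\Delta\le1+x$, then $\Delta\lesssim z^{2\varepsilon}(1+x)^{1/2}(1+v)$, because $1+x\lesssim z$. Otherwise, solving for $\Delta$ gives $\Delta\lesssim z^{3\varepsilon}(1+v)^2$. Going back beyond the root adds at most $1$. This proves the first bound in \eqref{eq:modulus}. The second follows from $dC=dx+d\Lambda$ and $x+\Omega\lesssim\min(z,\Omega^2)$.

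If $(t-v,t]\subset[0,t]$ contains no event, then $x_{t-v}\ge e^{v/c_0}x_t$. When $y=0$ we have $\Omega_t\lesssim x_t$, so \eqref{eq:modulus} gives $e^{v/c_0}\lesssim(1+v)^2$. Hence $v=O(1)$.

Finally, for predictable $\psi$ and real $j$, the process
\begin{equation}\label{eq:expmart}
\exp\Big\{j\int\psi\,dM-\int(e^{j\psi}-1-j\psi)\,d\Lambda\Big\}
\end{equation}
is a supermartingale. If $\psi=O(z^{-4/3})$, the second integral is $O_j(1)$ by (R1) and (R3). The maximal inequality, applied with both signs of $j$, gives the tail bound. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

For $1\le k\le4$, define the corrector
\[
U(t,u):=\int\pi(dv)\int_t^{t+\min_jv_j}\prod_{j=1}^k(u-x_{t'-v_j})\,dt' .
\]
It is adapted, absolutely continuous in $t$, and polynomial in $u$. Primes denote derivatives in the spatial variable. At $u=x_t$, the $j$th derivative of $U$ is an increment polynomial of degree $k-j$. Also $\partial_tU(t,x_t)=-P_t$, because the term from the upper limit contains the factor $x_t-x_t$. The change-of-variables formula gives
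\begin{equation}\label{eq:ito}
d(wU)=-wP\,dt+U\,\partial_\Lambda w\,d\Lambda+(wU)'dM+\Big\{\tfrac12(wU)''+O\Big(\sup_{[x,x+1]}|(wU)'''|\Big)\Big\}dC .
\end{equation}

Suppose that $w$ has order $-1-k/2$. Then $wU=O(1)$, and both $(wU)'$ and $wU''$ are $O(z^{-1.45})$. The terms $U\partial_\Lambda w$, $(wU)''-wU''$ and $(wU)'''$ are $O(z^{-2.45})$. Therefore
\begin{equation}\label{eq:avg1}
wP\,dt\equiv\tfrac12wU''\,d\Lambda .
\end{equation}
When $x$ is Brownian motion, $U(t,x_t)$ is stationary, so It\^o's formula gives $\langle P\rangle=\frac12\langle U''\rangle$.

Next, $a\asymp x$ and \eqref{eq:a-x} imply
\[
|a-x|/a\lesssim\min(1,\Omega/x)\lesssim\Omega/(1+x).
\]
Also $\Omega^{k+1}/(1+x)\lesssim z^{(k-1)/2+0.05}$. For $w$ of order $-2-k/2$ it follows that
\begin{equation}\label{eq:avg2}
wP\,d\Lambda-xwP\,dt=wP\,\frac{a-x}{a}\,d\Lambda=O(z^{-2.44})\,d\Lambda\equiv0 .
\end{equation}
Together, \eqref{eq:avg1} and \eqref{eq:avg2} give $wP\,d\Lambda\equiv\frac12xwU''d\Lambda$. One application proves (i) for $k=2$, and two applications prove it for $k=4$.

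For (ii), write
\[
z^{-2}P\,d\Lambda=xz^{-2}P\,dt+z^{-2}P(a-x)\,dt .
\]
The product $P(a-x)$ has degree two, so the last term is $\equiv cz^{-2}d\Lambda$ by \eqref{eq:avg1}. For the first term use \eqref{eq:ito} with $w=xz^{-2}$. Now $U$ is affine in $u$ with constant slope $c_1$. We have $wU=O(1)$, $w'U=O(z^{-1.49})$ and $w''U=O(z^{-2.49})$. Hence $wP\,dt\equiv c_1w\,dM+c_1w'\,d\Lambda$, where $w'=z^{-2}-2xz^{-3}$. \qed

\subsection{Proof of Proposition~\ref{prop:expansion}}

\emph{Step 1: the differential of $\Psi$.}
Fix $t>0$ and translate it to the origin. In Steps 1--3, $x$ and $z$ stand for $x_{t-}$ and $z_{t-}$. For $0\le\lambda\le1$, put
\[
\xi:=C^{t-}+\lambda r+y\Leb,\qquad \alpha:=h*\xi,\qquad \beta:=\check h*\xi,\qquad g:=\check h*r .
\]
On $(0,\infty)$ the measure $\xi$ has density $\alpha$. The function $g$ is bounded, and on $(-\infty,0)$ both $g$ and $g'$ decay exponentially. We have $\alpha,\beta\asymp z$ on $[0,\infty)$. We also have $\beta\gtrsim1$ on the whole support of $\xi$. This is immediate if $y\ge1$. If $y=0$, it follows from the bound on gaps in Lemma~\ref{lem:basic} and the lower bound on $h$.

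The derivative of $\cL_y(C^{t-}+\lambda r)$ in $\lambda$ is
\[
\int\log\frac\alpha\beta\,dr+\int\Big(\frac{h*r}{\alpha}-\frac g\beta\Big)d\xi .
\]
Both integrals converge exponentially, by \eqref{eq:renewal}. Since $h*r$ vanishes on $(-\infty,0]$, we have $(h*r)\alpha^{-1}d\xi=(h*r)\,dv$. Moreover $\int(h*r-g)\,dv=-2$: the density of $r$ tends to one, and the two convolutions shift its mass by $+1$ and $-1$ on average. The derivative is therefore $\Phi(\lambda)-2$, where
\begin{equation}\label{eq:Phi}
\Phi(\lambda):=\int\log\frac\alpha\beta\,dr-\int\frac g\beta\,(d\xi-\beta\,dv).
\end{equation}
At an event, $C^t$ increases by the translate of $r$. Between events it decreases at rate $a_t$ times that translate. Since $dx=dC-d\Lambda$, the chain rule gives
\begin{equation}\label{eq:dPsi}
d(\Psi+2x)=\overline\Phi\,dM+\{\overline\Phi-\Phi(0)\}\,d\Lambda,\qquad \overline\Phi:=\int_0^1\Phi(\lambda)\,d\lambda .
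\end{equation}

\emph{Step 2: Taylor expansion.}
Put $\bar\xi:=\xi-(z+\lambda)\Leb$, $\bar\alpha:=h*\bar\xi$ and $\bar\beta:=\check h*\bar\xi$. None of these depends on $y$. Let
\[
f(v):=(x_{t+v}-x-\lambda)\1_{\{v<0\}},\qquad h_0:=h(0+).
\]
Then $df$ is the past of $M$ together with an atom $\lambda$ at the origin. Integration by parts gives
\begin{equation}\label{eq:linear}
d\bar\xi=df+\bar\alpha\,dv,\qquad \bar\alpha(v)=h_0f(v-)+\rho'*f(v),\qquad \bar\beta(v)=-h_0f(v)+\phi*f(v),
\end{equation}
where $\phi(v):=-h'(-v)+h_0\check h(v)+\check h*\rho'(v)$. By \eqref{eq:H} and \eqref{eq:renewal}, $\phi$ has bounded variation, and both $\phi$ and $|d\phi|$ have exponential tails. Hence $\bar\alpha$ and $\bar\beta$ are $O(\Omega(1+|v|)^2)$ for $v\le0$ and $O(\Omega e^{-cv})$ for $v\ge0$.

Expanding \eqref{eq:Phi} about the constant $z+\lambda$ gives
\begin{equation}\label{eq:Taylor}
\Phi(\lambda)=\sum_{k=1}^5(z+\lambda)^{-k}\Phi_k+O(z^{-9/4}),
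\end{equation}
where
\[
\Phi_k:=\frac{(-1)^{k-1}}{k}\int(\bar\alpha^k-\bar\beta^k)\,dr+(-1)^k\int g\bar\beta^{k-1}(d\bar\xi-\bar\beta\,dv).
\]
To justify the remainder, note that $z/\beta\lesssim1+\bar\beta^2/z$ on the support of $\xi$. Indeed, either $\beta\ge z/2$, or $|\bar\beta|\ge z/2$ and $\beta\gtrsim1$. By \eqref{eq:modulus}, the remainder from the second integral in \eqref{eq:Phi} is at most
\[
z^{-5}\int g|\bar\beta|^5(\beta^{-1}d\xi+dv)\lesssim z^{-5}\Omega^5(1+\Omega^2/z)\lesssim z^{-2.43}.
\]
The remainder from the logarithms is $O(\Omega^6z^{-6})$, which is smaller.

The linear term vanishes. By Fubini's theorem, $\int\bar\alpha\,dr=\int g\,d\bar\xi$ and $\int g\bar\beta\,dv=\int h*\bar\beta\,dr$. Thus
\[
\Phi_1=-\int\check h*(\bar\xi-h*\bar\xi)\,dr=-\int(\check h*df)\,dr=0,
\]
because $\check h*df$ is zero on $[0,\infty)$.

\emph{Step 3: the remaining coefficients.}
Call a \emph{$k$-form} an integral of a product of $k$ values of $f$, possibly including $f(0-)=-\lambda$, against a fixed signed measure with all absolute moments finite. In a $k$-form, the coefficient of $\lambda^j$ is an increment polynomial of degree $k-j$.

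By \eqref{eq:linear}, every part of $\Phi_k$ is a $k$-form, except possibly $\int_{v<0}g\bar\beta^{k-1}df$. Expand $\bar\beta^{k-1}$ in the monomials $f^j(\phi*f)^{k-1-j}$. On $v<0$,
\[
f^j\,df=\frac{d(f^{j+1})}{j+1}+\Big\{f^j-\frac{f^{j+1}-(f-1)^{j+1}}{j+1}\Big\}\,dC .
\]
The expression in braces has degree $j-1$, and is zero if $j=0$. Integrating the first term by parts against $g(\phi*f)^{k-1-j}$ produces a $k$-form, since $(\phi*f)'=(d\phi)*f$. Hence
\[
\Phi_k=(k\text{-form})+\int_{v<0}g\,V_k(f,\phi*f)\,dC,
\]
where $V_k$ is a fixed polynomial of degree at most $k-2$.

By \eqref{eq:modulus}, the coefficient of $\lambda^j$ in $\Phi_k$ is therefore $O(\Omega^{k-j})$. Also, \eqref{eq:linear} at $\lambda=0$ gives $\int_{v<0}\psi\,dC=x\int_{v<0}\psi\,dv+O(\Omega)$ whenever $\psi$ and $\psi'$ decay exponentially. Consequently
\begin{align*}
\Phi_2&=\Phi_2|_{\lambda=0}+\lambda P_1+c\lambda^2,\qquad \Phi_2|_{\lambda=0}=P+cx+O(\Omega),\\
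\Phi_3&=\Phi_3|_{\lambda=0}+\lambda(P_2+cx)+O(\Omega).
\end{align*}
Here $P_1$ is an increment polynomial of degree one, and $P$ and $P_2$ have degree two. The polynomial $P$ in the statement is the $2$-form in $\Phi_2$ at $\lambda=0$. Substituting into \eqref{eq:Taylor}, and renaming $P_1$ and $P_2$, we find
\begin{equation}\label{eq:coeffs}
\begin{aligned}
\overline\Phi&=z^{-2}(P+cx)+O(z^{-4/3}),\\
\overline\Phi-\Phi(0)&=z^{-2}(P_1+c)+z^{-3}(P_2+cx)+O(z^{-9/4}).
\end{aligned}
\end{equation}
The terms dropped from the sum in \eqref{eq:Taylor} are $O(\Omega z^{-2}+\Omega^3z^{-3})$ in the first line and $O(\Omega z^{-3}+\Omega^3z^{-4})$ in the second.

\emph{Step 4: proof of (iii).}
Equations \eqref{eq:dPsi} and \eqref{eq:coeffs} and Lemma~\ref{lem:avg} give
\[
d(\Psi+2x)\equiv dZ+c_1xz^{-2}dM+(c_2z^{-2}+c_3xz^{-3})\,d\Lambda .
\]
Let $G:=\log z+y/z$, so that $G'=xz^{-2}$. Then $xz^{-2}dM\equiv dG-\frac12(z^{-2}-2xz^{-3})\,d\Lambda$. Since $x/z=1-y/z$, we obtain
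\[
d(\Psi+2x-c_1G)\equiv dZ+\chi\,dA+c\,dD,
\]
with constants that depend only on $h$.

It remains to treat the endpoints. At time $0$, and at the terminal time in (iii), $x$ is bounded and $z\gtrsim1$. The total changes of $x$ and $G$ are thus $O(1)$. Also $\Psi_0=\cL_y(r)=O(1)$ uniformly in $y$, because $h*r-g$ decays exponentially. If $y\ge1$, then $\Psi_t\to\ell_y$ as $t\to\infty$, since the predicted future has density $O(x_t)\to0$ and approaches a constant exponentially.

Let $y=0$ and let $t=t_n$ be the last event, with $1/K\le x_t\le K$. The predicted future contributes $O(1)$ to $\Psi_t$, as does the logarithm of the denominator at $t_n$. At an earlier event $t_i$, it adds $O(e^{-c(t_n-t_i)})$ to a denominator that is already at least $h(t_{i+1}-t_i)\gtrsim1$. Summing with \eqref{eq:modulus} gives $\Psi_t-\ell=O(1)$.

\emph{Step 5: proof of (i).}
Write
\[
P_t=\iint_{v_1,v_2<t}\cK(v_1,v_2,t)\,dx_{v_1}dx_{v_2},
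\]
and extend $\cK$ to a symmetric function of three variables. It is bounded and translation invariant, and $\cK_0:=\cK(\cdot,\cdot,0)$ decays faster than any power. The Gaussian variance formula and symmetry give
\begin{equation}\label{eq:var}
\langle P^2\rangle-\langle P\rangle^2=2\iint_{v_1,v_2<0}\cK_0^2=\frac23\iint_{\R^2}\cK_0^2 .
\end{equation}

To identify $\cK$, take $y=1$ and replace $x$ by $b\varphi$, where $\varphi\in C_c^\infty(\R)$ and $b$ is small. The calculations in Steps 1--3 apply to this path with no jump terms, and give $\Phi(0)=b^2P_t[\varphi]+O(b^3)$. Put $\psi:=r*\varphi'$. The chain rule yields
\[
\cL_1(b\psi\,dv)=\int b\varphi'(t)\,\Phi(0)\,dt=\frac{b^3}{3}\iiint\cK\prod_{j=1}^3\varphi'(v_j)\,dv_j+O(b^4).
\]
Direct expansion of $\cL_1$ shows that the coefficient of $b^3$ is also
\begin{multline*}
\frac13\int\{(h*\psi)^3-(\check h*\psi)^3\}\,dv-\frac12\int\{(h*\psi)^2-(\check h*\psi)^2\}\psi\,dv\\
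=-\frac{\ii}{3(2\pi)^2}\iint\Imm Q\,\prod_{j=1}^3\frac{\widehat{\varphi'}(\omega_j)}{1-\widehat h_j}\,d\omega_1d\omega_2 .
\end{multline*}
Both kernels are symmetric and $\varphi$ is arbitrary. By polarization,
\[
|\widehat{\cK_0}|=\frac{|\Imm Q|}{\prod_j|1-\widehat h_j|}\qquad\text{a.e.}
\]
Plancherel's theorem turns \eqref{eq:var} into \eqref{eq:I}.

\emph{Step 6: proof of (ii).}
Apply Lemma~\ref{lem:avg}(i) to $z^{-4}P^2$ and to $xz^{-4}P$. With part (i) of the proposition, this gives $\zeta^2d\Lambda\equiv Ix^2z^{-4}d\Lambda$, and $x^2/z^2=1+O(y/z)$. Applying the same lemma to $wz^{-2}P$ gives $w\zeta\,d\Lambda\equiv0$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Write $\gamma=\gamma(s)$. Since $1/\kappa\le z^{-2+\varepsilon}$, the weight $F'=(\gamma+1)/z-z/\kappa$ has order $-1$. The bound on $\vartheta=F'-s\zeta$ follows. By Proposition~\ref{prop:expansion}(ii),
\begin{align*}
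d\log\cE=\log(1+\vartheta)\,dC-\vartheta\,d\Lambda&\equiv\vartheta\,dM-\tfrac12\vartheta^2d\Lambda\\
&\equiv F'dM-s\,dZ-\tfrac12(F')^2d\Lambda-\tfrac12s^2I\,dA+O(1)\,dD .
\end{align*}
Also $dF\equiv F'dM+(\partial_\Lambda F+\frac12F'')\,d\Lambda$, and direct calculation gives
\[
\partial_\Lambda F+\tfrac12F''+\tfrac12(F')^2=\frac{\gamma(\gamma+1)}{2z^2}.
\]
The claim follows from $\gamma(\gamma+1)+Is^2=2\chi s$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Call an event \emph{rare} if its $\PP$-probability is $O(n^{-j})$ for every $j$. By Bernstein's inequality and a union bound over integer endpoints, the complement of
\[
\cW_n:=\big\{|X(\sigma)-X(\sigma')|\le L^2(1+|\sigma-\sigma'|)^{1/2}\text{ for all }\sigma,\sigma'\le n\big\}
\]
is rare. By Lemma~\ref{lem:basic}, it is also rare for any of $O(L)$ given negligible processes to exceed $\delta L$.

Let $y_0:=\min\cY$. For $z\ge1$,
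\[
\sqrt{z+1}-\sqrt z-\frac1{2\sqrt z}\le-\frac{z^{-3/2}}{24}.
\]
So, with $y=y_0$, the process $\sqrt z\,e^{A/24}$ is a supermartingale, and $\E\exp(A^{y_0}_\infty/24)\le\sqrt2$. Choose a constant $b$ so large that
\[
\PP(A_\infty^{y_0}>bL)=o(n^{su-\gamma(s)-3/2}).
\]
It then suffices to work on
\[
\cG:=\{|C|=n\}\cap\cW_n\cap\{A^{y_0}_\infty\le bL\}.
\]

On $\cG$, for large $n$, the path is $(y,1)$-regular on $[0,\infty)$ for every $y\in\cY$. Indeed, $L^2\le y^\varepsilon$ and $\int z^{-9/4}d\Lambda\le y^{-1/4}bL\to0$. Since $\sum_{y\in\cY}y(x+y)^{-3}\lesssim(x+y_0)^{-2}$, we also have $\sum_{y\in\cY}D^y_\infty\lesssim bL$. As $|\cY|\asymp\delta L$, fewer than half of the values $y\in\cY$ have $D^y_\infty>\delta L$ when $n$ is large. If $sT\le suL$, then at least half have $s\ell_y\le suL$. Some $y\in\cY$ then satisfies both
\begin{equation}\label{eq:goody}
D^y_\infty\le\delta L\qquad\text{and}\qquad s\ell_y\le suL .
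\end{equation}

Fix $y\in\cY$ and take $n'=n+y^2$. Start $\cE$ at time $0$, and stop it when regularity or the inequality $z^{2-\varepsilon}\le\kappa$ fails. On $\cG$ it is never stopped, because $X(n)=0$ and $\cW_n$ give $z^2\le4L^4\kappa$. At the end $z=y$ and $\kappa=y^2$, so
\[
F_\infty-F_0=\{\gamma(s)+\tfrac32+O(\delta)\}L .
\]
Apply Lemma~\ref{lem:tilt} and Proposition~\ref{prop:expansion}(iii). Outside a rare event, $\cG$ and \eqref{eq:goody} imply
\[
\log\cE_\infty=F_\infty-F_0-s\ell_y+O(\delta L)\ge\{\gamma(s)+\tfrac32-su-O(\delta)\}L .
\]
Since $\E\cE_\infty\le1$, this has probability at most $n^{su-\gamma(s)-3/2+O(\delta)}$. Sum over $y\in\cY$ and divide by $\PP(|C|=n)\asymp n^{-3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We prescribe the two ends of the excursion and change the measure in the middle. The following lemma handles the ends.

\begin{lem}[Prescribed ends]\label{lem:force}
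There is an absolute constant $K_0$ with the following property. Let $X$ start at $x_0\ge1$, let $R\ge\max(x_0^2,K_0)$ with $R-x_0$ an integer, and put $b(\sigma):=\min(x_0^2+\sigma,R-\sigma)$. With probability at least $R^{-K_0}$, all of the following hold:
\begin{enumerate}
\item[(i)] $\frac14\sqrt b\le X\le4\sqrt b$ on $[0,R-1]$;
\item[(ii)] \textup{(R2)} holds on $[0,R-1]$ with $y=0$ and $K=K_0$;
\item[(iii)] $X(R-1)=1$ and there is no jump in $[R-1,R]$.
\end{enumerate}
\end{lem}

\begin{proof}
Cut $[0,R-1]$ into $O(\log R)$ intervals such that, on each, $b$ is comparable to the length $l$ of the interval. On each interval require (i), and require $X/\sqrt b\in[\frac12,2)$ at the right endpoint. Given any starting value with $X/\sqrt b\in[\frac12,2)$, this has probability at least an absolute constant $p>0$. For large $l$ this follows from Donsker's theorem. For bounded $l$, allow no jump while $X\ge\sqrt b$, and require a jump within a short fixed time whenever $X<\sqrt b$. This rule works because $\sqrt b\ge1$ and $\sqrt b$ has slope at most $1/2$ in absolute value.

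Within each interval also require
\[
|X(\sigma)-X(\sigma')|\le K_1l^{\varepsilon/4}(1+|\sigma-\sigma'|)^{1/2}.
\]
By Bernstein's inequality, this fails with probability at most $p/2$, uniformly in $l$, if $K_1$ is large. By the Markov property, all the requirements hold with probability $R^{-O(1)}$.

An interval $[\sigma-v,\sigma]$ meets $O(\log(2+v))$ of the pieces, each of length $O(b(\sigma)+v)$. Summing their oscillations gives (ii). Finally, $X(R-1)$ is an integer in $[\frac12,2)$, and excluding further jumps costs a factor $e^{-1}$.
\end{proof}

Write $\gamma=\gamma(s)$, $Y:=n^\delta$ and $\sigma_0:=\lceil Y^4\rceil$. Let $K$ be a large absolute constant. We index all processes by intrinsic time, and take $y=0$ until Step 4.

\emph{Step 1: the beginning.}
Let $\cG_1$ be the event that conclusions (i) and (ii) of Lemma~\ref{lem:force}, with $x_0=1$ and $R=2\sigma_0$, hold on $[0,\sigma_0]$. Then $\PP(\cG_1)\ge n^{-O(\delta)}$, and $X(\sigma_0)\asymp Y^2$ on $\cG_1$.

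\emph{Step 2: the middle.}
Take $n'=n-Y^2$. Start $\cE$ at $\sigma_0$, and stop it at the first time $\tau$ at which one of the following occurs:
\begin{enumerate}
\item[(a)] $X=Y$;
\item[(b)] $X^{2-\varepsilon}\ge\kappa$;
\item[(c)] $A-A_{\sigma_0}=2L/(\gamma+\frac12)$;
\item[(d)] regularity fails.
\end{enumerate}
Conditions (a) and (b) ensure that $\tau<n'$. Since $|\vartheta|\le1/2$, the measure $\widetilde\PP:=\cE_\tau\cdot\PP(\,\cdot\mid\cG_1)$ is a probability. Under it, $d\widetilde M:=dM-\vartheta\,d\Lambda$ is a martingale differential on $(\sigma_0,\tau]$, with bracket $(1+\vartheta)\,d\Lambda$.

Increments of negligible processes over $[\sigma_0,\tau]$ are bounded in $\widetilde\PP$-probability, because $z^{-4/3}\vartheta=O(z^{-9/4})$. By (c) and Proposition~\ref{prop:expansion}(ii), the martingales $\int\zeta\,d\widetilde M$ and $\int X^{-1}d\widetilde M$ have brackets $O(L)$ with probability tending to one. They are therefore uniformly $o(L)$ in probability. Let $\Delta$ denote an increment from $\sigma_0$. Using $d\log X\equiv X^{-1}dM-\frac12dA$, Proposition~\ref{prop:expansion}(ii) and Lemma~\ref{lem:tilt}, we obtain
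\begin{align}
\Delta(Z+\chi A)&=(\chi-sI)\,\Delta A+o(L),\label{eq:m1}\\
\Delta\log(X/\kappa)&=(\gamma+\tfrac12)\,\Delta A+o(L),\label{eq:m2}\\
\log\cE&=\Delta F-s(\chi-sI)\,\Delta A+o(L).\label{eq:m3}
\end{align}
These hold uniformly on $[\sigma_0,\tau]$, with $\widetilde\PP$-probability tending to one.

We next exclude (b), (c) and (d). The quantity $\log(X/\kappa)$ starts above $-L$ and is negative up to $\tau$, so \eqref{eq:m2} excludes (c). By \eqref{eq:m3},
\[
\log\cE_\tau=O(L)-\frac{X(\tau)^2}{2\kappa_\tau}.
\]
In case (b) the last term is at least $Y^\varepsilon/2$, which forces $\cE_\tau\le1/n$. That event has $\widetilde\PP$-probability at most $1/n$. The same formula gives $\cE_\tau\le n^{O(1)}$ with probability tending to one, so every rare event has $\widetilde\PP$-probability $o(1)$. On $\cW_n$, case (d) is impossible, because $X\ge Y$ and $\int_{\sigma_0}^\tau X^{-9/4}d\sigma\lesssim Y^{-1/4}L$. Hence $X(\tau)=Y$ and $\kappa_\tau\ge Y$, with probability tending to one.

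On the same event $\kappa_\tau\le Y^3$. Suppose otherwise. On $[\max(\sigma_0,\tau-Y^3),\tau]$ we then have $\kappa\le2\kappa_\tau$, so \eqref{eq:m2} gives $X\le Yn^{o(1)}$ there. Since $X(\sigma_0)\asymp Y^2$, this interval does not contain $\sigma_0$. It therefore has length $Y^3$ and contributes at least $Yn^{-o(1)}$ to $A$, which contradicts $\Delta A=O(L)$.

It now follows from \eqref{eq:m2} that $\Delta A=\{1+O(\delta)\}L/(\gamma+\frac12)$ at time $\tau$. Recall that $u=(\chi-sI)/(\gamma+\frac12)$. By \eqref{eq:m1} and \eqref{eq:m3}, with $\widetilde\PP$-probability tending to one,
\begin{equation}\label{eq:G2}
X(\tau)=Y,\quad \kappa_\tau\le Y^3,\quad \Delta(Z+\chi A)=\{u+O(\delta)\}L,\quad \cE_\tau\le n^{\gamma+3/2-su+O(\delta)} .
\end{equation}
Let $\cG_2$ be this event, which is determined by the history up to $\tau$. Undoing the change of measure gives
\[
\PP(\cG_2\mid\cG_1)\ge n^{su-\gamma-3/2-O(\delta)} .
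\]

\emph{Step 3: the end.}
On $\cG_2$, the remaining time $R:=n-\tau=\kappa_\tau+Y^2$ lies in $[Y^2,2Y^3]$. Also $R-Y=n-1-\Pi(\tau)$ is an integer. Let $\cG_3$ be the event of Lemma~\ref{lem:force} for the walk after $\tau$. By the strong Markov property, $\cG:=\cG_1\cap\cG_2\cap\cG_3\cap\cW_n$ satisfies
\begin{equation}\label{eq:PG}
\PP(\cG)\ge n^{su-\gamma-3/2-O(\delta)} .
\end{equation}

On $\cG$ we have $|C|=n$. At the last event $X=b\le4\sqrt b$, so $x_{t_n}\le16$. The path is $(0,K)$-regular up to that event. Conditions (R1) and (R3) follow from Lemma~\ref{lem:force}(i) and Step 2. Condition (R2) follows from $\cW_n$ if $X(\sigma)\ge Y/8$ or $\sigma-\sigma'\ge Y$. In every other case $\sigma$ and $\sigma'$ belong to the same prescribed end, and Lemma~\ref{lem:force}(ii) applies. For $y\in\cY$ the path is $(y,K)$-regular for all time: (R2) follows from $\cW_n$, and the stretch after the last event has bounded intrinsic length.

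\emph{Step 4: the values of the statistics.}
Let $y\in\cY\cup\{0\}$. On $\cG$, the two ends contribute $O(\delta L)$ to $A^y$, by Lemma~\ref{lem:force}(i). They therefore contribute $O(\delta L)$ to $D^y$ and, outside a rare event, to $\int(\zeta^y)^2d\Lambda$.

Let $Z^y_{\mathrm{end}}$ be the integral of $\zeta^ydM$ over the complement of $(\sigma_0,\tau]$. Apply the maximal inequality to \eqref{eq:expmart}, using
\[
e^{j\zeta}-1-j\zeta\le\tfrac12j^2\zeta^2+O_j(z^{-9/4}).
\]
Apart from a rare event, this gives
\[
\PP\big(\cG,\ |Z^y_{\mathrm{end}}|>\eta L/2\big)\le n^{-j\eta/2+O(j^2\delta)}\qquad\text{for each fixed }j\ge1 .
\]
Choose $j$ with $j\eta/2>\gamma+\frac32-su+1$, and then choose $\delta$ small. Even after summing over $y$, this bound is of smaller order than \eqref{eq:PG}.

On $(\sigma_0,\tau]$ we have $y\le X^{1/2}$. Hence $\zeta^y-\zeta^0=O(X^{-1.48})$, while $dA^y-dA^0$ and $dD^y$ are $O(X^{-5/2})\,d\Lambda$. Outside a rare event, the middle contribution to $Z^y+\chi A^y+O(D^y)$ is thus within $\delta L$ of its value for $y=0$, which is given in \eqref{eq:G2}.

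By Proposition~\ref{prop:expansion}(iii), on a subset of $\cG$ carrying at least half of its probability,
\[
|\ell_y-uL|\le\{\eta/2+O(\delta)\}L\qquad\text{for all }y\in\cY\cup\{0\}.
\]
For small $\delta$ this subset is contained in $\cG_u$. Dividing \eqref{eq:PG} by $\PP(|C|=n)\asymp n^{-3/2}$ completes the proof. \qed

\end{document}
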